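\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\hP}{\hat P}

\title{Sample-Optimal Categorical Feature Compression via Uncrossing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A categorical feature with a large vocabulary is commonly compressed by merging its $n$ values into $m$ cells that keep as much mutual information with the label as possible. The guarantees of existing compression algorithms presuppose a known distribution, although many values of such a feature are seen only a few times. We determine, up to constant factors and with no assumption on the distribution, how many samples are needed to come within $\epsilon$ of the best compression. For binary labels and $n\ge 2m$ the answer is
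\[
\Theta\Big(\frac n\epsilon+\min\Big\{\frac{n}{\epsilon^{3/2}},\ \frac{n}{m^{3/2}\epsilon^{7/4}}\Big\}+\frac1{m\epsilon^2}\Big),
\]
and we obtain the corresponding formula for every fixed number of labels. In particular, the $n/\epsilon^2$ of uniform convergence is not the right order. One rule without tuning parameters is optimal in all regimes: add one to every count, reserve a row for unseen values, and compress the resulting table. Its guarantee depends on the expected number of distinct values in the sample in place of $n$, and for binary labels it runs in quasi-linear time. The proof rests on an uncrossing argument, which shows that near-optimal compressions automatically satisfy a margin condition of the kind that earlier analyses assume.
\end{abstract}

\section{Introduction}

Identifiers of products, pages and users are among the most useful inputs of a prediction system. They are also among the most expensive, since each value needs parameters of its own. A standard remedy is to map the $n$ values of such a feature $X$ to $m\ll n$ cells. \citet{bateni} choose the map $q$ that maximizes the mutual information $I(q(X);C)$ with a binary label $C$, and give a quasi-linear-time approximation algorithm for this objective. The same problem arises in word clustering \citep{dhillon} and in channel quantization \citep{kurkoski}. For $m=2$ it is the choice of a categorical split in a decision tree \citep{breiman}.

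In practice these algorithms are run on a table of counts, and their guarantees refer to that table. The table can be far from the truth. The Criteo data used by \citet{bateni} has 28 million feature values and 37 million training instances, and a value that is seen once looks like a perfect predictor. Those authors point out the difficulty, and in their learning experiment they discard all values seen fewer than 100 times. They leave better estimates and non-binary labels for future work. For binary labels the table can now be optimized exactly in quasi-linear time \citep{chi}. The question that remains is how much data is needed before the result is a good compression of the \emph{true} distribution, and which table should be optimized.

There are two natural guesses. Learning the uncompressed conditional distribution to excess log-loss $\epsilon$ takes about $n/\epsilon$ samples. Competing with the best of $m^n$ maps is an agnostic learning problem over a non-convex class, for which uniform convergence gives $n/\epsilon^2$ up to logarithmic factors. For the zero-one loss the latter bound is tight.

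We show that neither guess is correct in general, and we find the sample complexity for every fixed number of labels. For binary labels and $n\ge m^2$ it passes through four regimes.
\begin{center}
\begin{tabular}{lcccc}
\toprule
accuracy & $\epsilon\ge m^{-2}$ & $m^{-2}\ge\epsilon\ge m^{-6}$ & $m^{-6}\ge\epsilon\ge (mn)^{-2}$ & $(mn)^{-2}\ge\epsilon$\\
\midrule
samples & $n/\epsilon$ & $n/(m^{3/2}\epsilon^{7/4})$ & $n/\epsilon^{3/2}$ & $1/(m\epsilon^2)$\\
\bottomrule
\end{tabular}
\end{center}
Our upper and lower bounds match with no logarithmic gap, and conditional probabilities may be arbitrarily close to $0$ or $1$. As a special case, the best binary split of a categorical attribute can be learned from $N\ge n$ samples with error $(n/N)^{2/3}+N^{-1/2}$, and no faster. The optimal rate is attained by a simple smoothing of the counts, whereas maximum likelihood estimates can lose a logarithmic factor. We also show that the fractional exponents are caused by rare values: they disappear when all values have comparable frequencies.

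The main idea is as follows. Suppose that two near-optimal predictors use the same $m$ output probabilities but assign them to feature values differently. Their pointwise maximum and minimum use these same outputs, and have the same total loss as the original pair. Hence both are near-optimal. A near-optimal predictor is nearly calibrated, so the maximum and the minimum have nearly the same mean. This is possible only if the two predictors nearly coincide. Thus the $m$ outputs almost determine the $n$ assignments.

{\bf\noindent Organization.} The rest of this section discusses earlier work and defines the problem. Section~\ref{sec:alg} presents the algorithm and its analysis, and Section~\ref{sec:lower} proves the matching lower bound. All lemmas are proved in the supplement.

\subsection{Related Work}

{\bf Compression of a Known Distribution:}
For binary labels, an optimal compression cuts the values into intervals after sorting them by conditional probability \citep{kurkoski}. The interval costs are Monge \citep{iwata}, so the $O(n\log n)$-time algorithm of \citet{chi} for fixed-link shortest paths applies. With an unrestricted number of labels the problem is NP-hard \citep{cicalese}. \citet{kartowsky} and \citet{bhatt} bound the information that $m$ cells can retain. We use the estimate of \citet{kartowsky} for the cheapest merge of two cells.

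{\bf Learning a Compression:}
\citet{lazebnik} learn quantizers by minimizing empirical information loss. \citet{shamir} prove deviation bounds for the information bottleneck objective. \citet{lexa} gives rates for divergence-maximizing quantizers under a margin assumption, and \citet{stokell} recover groups of categorical levels under a separation assumption. To our knowledge, the distribution-free rate was not known even for two labels and two cells.

{\bf Margin Conditions:}
In classification, the rate $(n/N)^{2/3}$ is familiar from the assumption that the mass within distance $\delta$ of the decision boundary is $O(\delta)$ \citep{mammen,massart}. In unsupervised quantization the minimax rate for a fixed number of cells is $N^{-1/2}$ \citep{bartlett}, and \citet{levrard} obtains faster rates by assuming a similar margin. It is classical that an optimal quantizer puts no mass on its cell boundaries \citep{graf}; see also \citet{telgarsky}. Theorem~\ref{thm:rigid} can be read as a quantitative form of this fact that holds for all near-optimal solutions. Our tail bound in Lemma~\ref{lem:tail} follows the point-insertion argument of \citet{glp}.

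{\bf Smoothing:}
The $\chi^2$ risk of the add-one estimator is well understood \citep{kamath}, and the idea of reserving mass for unseen values goes back to \citet{good}. Our contribution here is to show that these devices suffice for optimal compression.

\subsection{Notation}

Let $P$ be the joint distribution of a feature $X\in[n]$ and a label $C\in[d]$, and let $m,d\ge2$. A compression is a map $q\colon[n]\to[m]$, and its \emph{regret} is
\[
\Reg(q)=\max_{q'\colon[n]\to[m]}I(q'(X);C)-I(q(X);C).
\]
A learner receives $N$ independent samples from $P$ and returns a compression. We write $P_N$ for the empirical distribution, $U$ for the number of distinct feature values in the sample, and $\nu=\E U\le\min\{n,N\}$. Logarithms are natural and $\log_+=\max\{\log,0\}$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $d$. Set
\[
D=d-1,\qquad r=m^{-1/D},\qquad \lambda=r^{d+1}=r^2/m .
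\]
Here $r$ is the spacing of $m$ evenly spread points in the probability simplex $\Sigma\subset\mathbb R^d$, and $\lambda$ will bound the worth of one additional cell. The rate that we establish is
\begin{equation}\label{eq:rate}
\Psi(t)=t+\min\Big\{t^{2/3},\ (\lambda t^d)^{2/(3d+1)}\Big\}+r\sqrt{m/N}.
\end{equation}

\section{Algorithm and Analysis}\label{sec:alg}

\begin{algorithm}[t]
\textbf{Input:} $N$ samples and a number of cells $m$.
\begin{algorithmic}[1]
\STATE For each value $x$ in the sample, form a row with entries $(N_{xy}+1)/N$, $y\in[d]$, where $N_{xy}$ is the number of samples equal to $(x,y)$.
\STATE Add a row $\bot$ whose $d$ entries all equal $U/N$.
\STATE Partition the rows into at most $m$ cells so as to maximize the mutual information in the normalized table.
\STATE Map each seen value to the cell of its row, and each unseen value to the cell of $\bot$.
\end{algorithmic}
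\caption{Smoothed compression}\label{alg:main}
\end{algorithm}

Our learner is Algorithm~\ref{alg:main}. It does not need to know $n$. For $d=2$ it takes $O(N\log N)$ arithmetic operations and evaluations of the logarithm, by the results of \citet{iwata} and \citet{chi}.

\begin{theorem}[Upper bound]\label{thm:upper}
For every distribution $P$, the output $\hat q$ of Algorithm~\ref{alg:main} satisfies $\E\Reg(\hat q)\lesssim\Psi(\nu/N)$.
\end{theorem}

Regret never exceeds $\log d$. Together with the lower bound of Theorem~\ref{thm:lower}, we therefore obtain the following.

\begin{corollary}\label{cor:main}
For all $n\ge2m$ and $N\ge1$, the minimax expected regret is of order $\min\{1,\Psi(n/N)\}$. For $\epsilon$ below a constant depending on $d$, the number of samples needed for expected regret $\epsilon$ is of order
\[
\frac n\epsilon+\frac{n}{\epsilon^{3/2}}\min\Big\{1,\ \Big(\frac{\lambda}{\sqrt\epsilon}\Big)^{1/d}\Big\}+\frac{m^{1-2/(d-1)}}{\epsilon^2}.
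\]
\end{corollary}

We first rewrite the objective as a prediction loss and prove the structural theorem about its near-minimizers. We then control the choice of the $m$ outputs by chaining, and combine the two steps to prove Theorem~\ref{thm:upper}. Finally, we examine the role of rare values.

\subsection{Objective Transformation}

In this subsection and the next, $P$ may be any finite nonnegative table with $d$ columns and total mass at most $1+2d$. Row $x$ has mass $p_x$ and normalization $\theta_x\in\Sigma$, which we take to be uniform if $p_x=0$. We write $Pf=\sum_{x,y}P(x,y)f(x,y)$. Define
\[
\phi(s,a)=s\log\frac sa-s+a,\qquad
\Phi(\theta,c)=\sum_y\phi(\theta_y,c_y),\qquad
\rho(c,c')=\max_y\big|\sqrt{c_y}-\sqrt{c'_y}\big| .
\]
On $\Sigma$, the function $\Phi$ is the Kullback--Leibler divergence.

A \emph{predictor} $g$ assigns to each row a vector $g_x\in[0,4]^d$, which need not sum to one. Its \emph{codebook} is its set of values. Its loss is $L(g)=\sum_xp_x\Phi(\theta_x,g_x)$, and $L^*_k$ is the least loss of a predictor with at most $k$ values. For predictors with positive entries,
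\[
L(g)-L(g')=P(\ell_g-\ell_{g'}),\qquad\text{where}\quad \ell_g(x,y)=-\log g_{xy}+\sum_{y'}g_{xy'} .
\]

Suppose that $g$ equals $c_i$ on the $i$-th cell of a partition, and that this cell has mass $w_i$ and centroid $\bar\theta_i$. The centroid identity for Bregman divergences \citep{banerjee} reads
\begin{equation}\label{eq:centroid}
L(g)=\sum_i\sum_{x\in\text{cell }i}p_x\Phi(\theta_x,\bar\theta_i)+\sum_iw_i\Phi(\bar\theta_i,c_i).
\end{equation}
When $P$ is a distribution and the cells are those of $q$, the first term is $I(X;C)-I(q(X);C)$. Consequently
\begin{align}
\Reg(q)&\le L(g)-L_m^* &&\text{if $g$ is constant on the cells of $q$,}\label{eq:reg}\\
\sum_iw_i\Phi(\bar\theta_i,c_i)&\le L(g)-L_k^* &&\text{if there are at most $k$ cells.}\label{eq:calib}
\end{align}
Equality holds in \eqref{eq:reg} when $g$ predicts the centroids. Inequality \eqref{eq:calib} holds for every table, and says that a near-optimal predictor is nearly calibrated.

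To compare two predictors $g,g'$ with positive entries, we use the quantities
\[
\gamma_{xy}=\big|\sqrt{g_{xy}}-\sqrt{g'_{xy}}\big|,\qquad
z_{xy}=\Big|\log\frac{g_{xy}}{g'_{xy}}\Big|,\qquad
v_{xy}=\theta_{xy}z_{xy}^2+\gamma_{xy}^2,
\]
and $\bar\rho_x=\max\{\rho(\theta_x,g_x),\rho(\theta_x,g'_x)\}$. Note that $\gamma_{xy}\le2\bar\rho_x$.

\begin{lemma}\label{lem:elem}
For $s\ge0$ and $a>0$, and for predictors with positive entries:
\begin{enumerate}
\item[(a)] $(\sqrt s-\sqrt a)^2\le\phi(s,a)\le(s-a)^2/a$;
\item[(b)] $\phi(s,a)+s\log^2(s/a)\lesssim(\sqrt s-\sqrt a)^2(1+\log_+(s/a))^2$;
\item[(c)] $\sum_y\theta_{xy}(\ell_g-\ell_{g'})^2(x,y)\lesssim\sum_yv_{xy}$ and $v_{xy}\lesssim\bar\rho_x^2(1+z_{xy})^2$.
\end{enumerate}
\end{lemma}

We discretize by rounding square roots upwards. For $0<u\le1$ let
\[
(\pi_uc)_y=\big(u\max\{1,\lceil\sqrt{c_y}/u\rceil\}\big)^2 .
\]
The grid $\pi_u\Sigma$ lies in $[u^2,4]^d$. It has $O(u^{-D})$ points, because that many grid cubes of side $u$ meet the unit sphere. If $u'$ is an integer multiple of $u$, then $\pi_{u'}\pi_u=\pi_u\pi_{u'}=\pi_{u'}$.

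\begin{lemma}\label{lem:round}
We have $\Phi(\theta,\pi_uc)\le8\Phi(\theta,c)+8du^2$. If $g$ has at most $k$ values, then $L(\pi_ug)-L_k^*\lesssim L(g)-L_k^*+u^2$.
\end{lemma}

The next lemma says that an additional cell is worth $O(\lambda)$, so that little mass can lie far from its prediction. Part (a) is due to \citet{kartowsky}.

\begin{lemma}\label{lem:tail}
\begin{enumerate}
\item[(a)] $L_m^*-L^*_{m+J}\lesssim J\lambda$ for every integer $J\ge0$.
\item[(b)] Let $\Delta\ge0$. If $g$ has at most $m+\Delta/\lambda$ values and $L(g)\le L_m^*+\Delta$, then for all $s>0$,
\[
\sum_{x:\ \rho(\theta_x,g_x)>s}p_x\,\rho(\theta_x,g_x)^2\lesssim\Delta+\lambda s^{-D}.
\]
\end{enumerate}
\end{lemma}

\subsection{Rigidity of Near-Optimal Predictors}

We now show that near-optimal predictors with a common codebook are close to each other. We measure their distance by
\[
\omega_{xy}=\gamma_{xy}\Big(1+\frac{\theta_{xy}}{\sqrt{g_{xy}g'_{xy}}}\Big).
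\]

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $0<u\le1$ and $\Delta\ge u^2$. Let $g,g'$ be predictors with entries in $[u^2,4]$ that together take at most $m+\Delta/\lambda$ values, and suppose that $L(g),L(g')\le L_m^*+\Delta$. Then
\[
\sum_{x,y}p_x\,\omega_{xy}\lesssim\Delta/u .
\]
\end{theorem}

\begin{proof}
Let $k=m+\lfloor\Delta/\lambda\rfloor$ and fix a label $y$. For each $x$, let $g^+_x$ be whichever of the vectors $g_x,g'_x$ has the larger $y$-th coordinate, and let $g^-_x$ be the other one. Both $g^+$ and $g^-$ have at most $k$ values, so both have loss at least $L_k^*$. Moreover $L(g^+)+L(g^-)=L(g)+L(g')$. Lemma~\ref{lem:tail}(a) gives
\begin{equation}\label{eq:uncross}
L(g^\pm)-L_k^*\le2\Delta+2(L_m^*-L_k^*)\lesssim\Delta .
\end{equation}

For a predictor $h$ whose level sets have masses $w_i$, centroids $\bar\theta_i$ and values $c_i$, define
\[
\bias(h)=\sum_xp_x\frac{\theta_{xy}-h_{xy}}{\sqrt{h_{xy}}}=\sum_iw_i\frac{\bar\theta_{iy}-c_{iy}}{\sqrt{c_{iy}}} .
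\]
For $a\ge u^2$, Lemma~\ref{lem:elem}(a) gives
\[
\frac{|s-a|}{\sqrt a}\le2|\sqrt s-\sqrt a|+\frac{(\sqrt s-\sqrt a)^2}{\sqrt a}\le u+\frac{2\phi(s,a)}u .
\]
Hence $|\bias(g^\pm)|\lesssim u+\Delta/u\lesssim\Delta/u$, by \eqref{eq:calib} and \eqref{eq:uncross}. On the other hand,
\[
\frac{\theta-a}{\sqrt a}-\frac{\theta-b}{\sqrt b}=(\sqrt b-\sqrt a)\Big(1+\frac\theta{\sqrt{ab}}\Big),
\]
so $\bias(g^-)-\bias(g^+)=\sum_xp_x\omega_{xy}$. Summing over $y$ finishes the proof.
\end{proof}

Rigidity controls the rows on which $g$ and $g'$ differ a little, and the tail bound controls those on which they differ a lot. Balancing the two gives a variance bound. For $0<u\le r$ let
\[
\beta(u)=\min\big\{1/u,\ (r/u)^{(d+1)/d}\big\}\ \ge\ r/u .
\]

\begin{corollary}\label{cor:var}
In the setting of Theorem~\ref{thm:rigid}, assume also that $u\le r$ and that $\rho(g_x,g'_x)\lesssim r^5/u^4$ for all $x$. Then $f=\ell_g-\ell_{g'}$ satisfies
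\[
\|f\|_\infty\lesssim1+\log(r/u),\qquad Pf^2\lesssim\beta(u)\Delta .
\]
The first bound uses only the conditions on the entries and on $\rho(g_x,g'_x)$.
\end{corollary}

\begin{proof}
We drop the indices $x,y$. The first bound follows from $e^{z/2}\le1+\gamma/u\lesssim(r/u)^5$.

For the second, it suffices by Lemma~\ref{lem:elem}(c) to bound $\sum p_xv_{xy}$. We have the identity
\begin{equation}\label{eq:sinh}
\gamma^2/\sqrt{gg'}=4\sinh^2(z/4)\ge z^2/4 .
\end{equation}
Thus $\gamma\omega=\gamma^2+4\theta\sinh^2(z/4)\ge v/4$. Put $s=u\beta(u)=\min\{1,(\lambda/u)^{1/d}\}$, and note that $s\ge r$. If $s=1$, then $v\le8\omega$ because $\gamma\le2$, and Theorem~\ref{thm:rigid} gives the claim.

Suppose that $s<1$. We claim that
\begin{equation}\label{eq:split}
v\lesssim s\,\omega+\mathbf 1\{\gamma>s\}\,\bar\rho^2\big(1+\log(\gamma/s)\big)^2 .
\end{equation}
If $\gamma\le s$, this follows from $v\le4\gamma\omega$. If $\gamma>s$ and $z<4\log(\gamma/s)$, it follows from Lemma~\ref{lem:elem}(c). In the remaining case $e^{-z/4}\le s/\gamma$. Since $z^2\lesssim e^{-z/4}\sinh^2(z/4)$, we then have $\theta z^2\lesssim(s/\gamma)\gamma\omega=s\omega$, while $\gamma^2\le4\bar\rho^2$.

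Now sum \eqref{eq:split} with weights $p_x$. By Theorem~\ref{thm:rigid}, the first term contributes $O(s\Delta/u)=O(\beta(u)\Delta)$. For the second term, group the entries by the integer $i\ge0$ with $2^is<\gamma\le2^{i+1}s$. Only $i\lesssim1+\log(r/u)$ occur, and $\bar\rho>2^{i-1}s$ in group $i$. Lemma~\ref{lem:tail}(b), applied to $g$ and to $g'$, bounds the contribution by a constant times
\[
\sum_i(1+i)^2\big(\Delta+\lambda(2^is)^{-D}\big)\lesssim\big(1+\log(r/u)\big)^3\Delta+\lambda s^{-D}.
\]
This is $O(\beta(u)\Delta)$, since $\beta(u)\ge r/u$ and $\lambda s^{-D}=us=\beta(u)u^2$.
\end{proof}

\subsection{Uniform Convergence over Codebooks}

From now on $P$ is the true distribution. For $j\ge0$ define a fine scale, a coarse scale and a reserve of grid points by
\[
u_j=2^{-j}r,\qquad G_j=16^jr=r^5/u_j^4,\qquad
\Net_j=\begin{cases}\pi_{G_j}\Sigma&\text{if }G_j<1,\\ \emptyset&\text{otherwise.}\end{cases}
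\]
The reserve is used only in the analysis, where it keeps log-likelihood ratios small. It is cheap, in that
\begin{equation}\label{eq:reserve}
\lambda|\Net_j|\lesssim\lambda G_j^{-D}\le4^{-j}u_j^2 .
\end{equation}
For a nonempty codebook $S\subset\Sigma$ with $|S|\le m$, let $h^S_j$ be the predictor that gives each row $x$ the point of $\pi_{u_j}S\cup\Net_j$ minimizing $\Phi(\theta_x,\cdot)$, with ties broken lexicographically. Its entries lie in $[u_j^2,4]$, and
\begin{equation}\label{eq:near}
\rho\big(\theta_x,(h^S_j)_x\big)\lesssim G_j\qquad\text{for all }x .
\end{equation}
Indeed, this is trivial if $G_j\ge1$. Otherwise the reserve contains $\pi_{G_j}\theta_x$, and Lemmas~\ref{lem:round} and~\ref{lem:elem}(a) apply.

\begin{proposition}\label{prop:chain}
Fix $k\ge0$. There is a random variable $V\ge0$ with $\E V\lesssim4^km/N$ for which the following always holds. Let $g,g'$ be predictors with codebooks $S,S'\subset\Sigma$ of size at most $m$, and let $\Delta\ge u_k^2$ satisfy $L(\pi_{u_k}g),L(\pi_{u_k}g')\le L_m^*+\Delta$. Then
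\[
\big|(P-P_N)(\ell_{h_k^S}-\ell_{h_k^{S'}})\big|\lesssim\sqrt{\Delta V}+V .
\]
\end{proposition}

\begin{proof}
Let $\mathcal F_0$ consist of the functions $\ell_{h_0^S}-\ell_{h_0^{S'}}$, and for $j\ge1$ let $\mathcal F_j$ consist of the functions $\ell_{h_j^S}-\ell_{h_{j-1}^S}$. Here $S$ and $S'$ range over all codebooks of size at most $m$. The set $\pi_{u_j}S$ determines both $h^S_j$ and $h^S_{j-1}$, and consists of at most $m$ out of $O(2^{jD}m)$ grid points. So $\log|\mathcal F_j|\lesssim(1+j)m$. By Bernstein's inequality and a union bound, there is a random variable $W\ge1$ with $\E W\lesssim1$ such that
\begin{equation}\label{eq:bern}
|(P-P_N)f|\lesssim\sqrt{Pf^2\cdot\frac{(1+j)mW}N}+\|f\|_\infty\frac{(1+j)mW}N
\end{equation}
for all $j\le k$ and $f\in\mathcal F_j$. Indeed, the least admissible $W$ exceeds $w\ge1$ with probability at most $\sum_j2|\mathcal F_j|e^{-w(1+j)m}$. We set $V=4^kmW/N$.

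Now take $g$ and $\Delta$ as in the statement. Write $h_j=h_j^S$ and $\Delta_j=4^{k-j}\Delta\ge u_j^2$. Since $\pi_{u_j}g=\pi_{u_j}\pi_{u_k}g$, Lemma~\ref{lem:round} gives
\[
L(h_j)\le L(\pi_{u_j}g)\le L_m^*+O(\Delta_j).
\]
By \eqref{eq:reserve} and Lemma~\ref{lem:tail}(a), also $L(h_j)-L^*_{m+|\Net_j|}\lesssim\Delta_j$. For $j\ge1$ we pass from $h_j$ to $h_{j-1}$ through the predictor $b=\pi_{u_{j-1}}h_j$.

On a cell where $h_j=c$ we have $|\ell_b-\ell_{h_j}|(x,y)\lesssim u_j/\sqrt{c_y}\le1$. The centroid of this cell satisfies $\bar\theta_y\le2c_y+2\phi(\bar\theta_y,c_y)$. By \eqref{eq:calib},
\[
P(\ell_b-\ell_{h_j})^2\lesssim\sum_{i,y}w_i\bar\theta_{iy}\frac{u_j^2}{c_{iy}}\lesssim u_j^2+\sum_iw_i\Phi(\bar\theta_i,c_i)\lesssim\Delta_j .
\]

Next, $L(b)\le L_m^*+O(\Delta_j)$ by Lemma~\ref{lem:round}. Both $b$ and $h_{j-1}$ take their values in $\pi_{u_{j-1}}S\cup\Net_j\cup\Net_{j-1}$. In view of \eqref{eq:reserve} and \eqref{eq:near}, Corollary~\ref{cor:var} applies to this pair at scale $u_{j-1}$, with a constant multiple of $\Delta_j$ in place of $\Delta$. Since $\beta(u_{j-1})\le2^{3j/2}$, the link $f_j=\ell_{h_j}-\ell_{h_{j-1}}$ satisfies
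\[
\|f_j\|_\infty\lesssim1+j,\qquad Pf_j^2\lesssim2^{3j/2}\Delta_j=2^{-j/2}4^k\Delta .
\]
The links for $S'$ obey the same bounds. So does $f_0=\ell_{h_0^S}-\ell_{h_0^{S'}}$: the entries of both predictors are at least $r^2$, so \eqref{eq:near} and Lemma~\ref{lem:elem}(c) give $\|f_0\|_\infty\lesssim1$ and $Pf_0^2\lesssim r^2\le4^k\Delta$. Adding \eqref{eq:bern} over all links gives a constant times
\[
\sqrt{\Delta V}\sum_{j\le k}2^{-j/4}\sqrt{1+j}+4^{-k}V\sum_{j\le k}(1+j)^2\lesssim\sqrt{\Delta V}+V. \qedhere
\]
\end{proof}

\subsection{Regret of Smoothed Compression}

We may assume that $p_x>0$ for all $x\in[n]$. To compare the table of Algorithm~\ref{alg:main} with $P$, we give the two the same rows. If some values are unseen, we split the row $\bot$ among them in proportion to $p_x$. Otherwise we keep $\bot$ and regard it as a zero row of $P$. Call the resulting table $\hP$, and mark all quantities that refer to it with a hat. Its entries are positive, and $\hP-P_N$ is nonnegative with total mass $2dU/N\le2d$.

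Splitting a row into proportional parts does not change the optimal loss, since the best point of a codebook for a row depends only on its normalization. Hence the predictor $\hat g$ that outputs the $\hP$-centroids of the cells chosen by the algorithm satisfies $\hat L(\hat g)=\hat L_m^*$. We measure the error of the table by
\[
T_x=\sum_y\frac{(P(x,y)-\hP(x,y))^2}{\hP(x,y)},\qquad T=\sum_xT_x .
\]

\begin{lemma}\label{lem:T}
$\E T\lesssim\nu/N$.
\end{lemma}

\begin{lemma}\label{lem:transfer}
For every row $x$, function $f$, vector $c\in\Sigma$ and scale $0<u\le1$:
\begin{enumerate}
\item[(a)] $\hat p_x\,\rho(\hat\theta_x,\theta_x)^2\le4T_x$ and $p_x\le2\hat p_x+2T_x$;
\item[(b)] $|(P-\hP)f|\le2\sqrt{T\cdot Pf^2}+T\|f\|_\infty$;
\item[(c)] $p_x\Phi(\theta_x,\pi_uc)\lesssim T_x+\hat p_x(s+u)^2\big(1+\log(1+s/u)\big)^2$, where $s=\rho(\hat\theta_x,c)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
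Fix $k\ge0$, to be chosen at the end. Write $u=u_k$, $G=G_k$, $\beta=\beta(u)$ and $\Lambda=1+k$, so that $\Lambda^2\lesssim\beta$. Let
\[
g=\pi_u\hat g,\qquad\Delta=L(g)-L_m^*+u^2 .
\]
By \eqref{eq:reg}, $\Reg(\hat q)\le\Delta$. Let $g^*$ be an optimal centroid predictor for $P$. Let $h$ and $h^*$ be the predictors $h_k^S$ for the codebooks of $\hat g$ and $g^*$, respectively. On every row, the true loss of $h$ is at most that of $g$. By Lemma~\ref{lem:round}, $L(h^*)\le L(\pi_ug^*)\le L_m^*+O(u^2)$.

\emph{Step 1: badly estimated or badly served rows.}
Put $s_x=\rho(\hat\theta_x,\hat g_x)$ and
\[
B=\{x:\ s_x>G\ \text{ or }\ \rho(\hat\theta_x,\theta_x)>G\}.
\]
This set is empty if $G\ge1$. Since $\hat g$ is optimal for $\hP$, Lemma~\ref{lem:tail}(b) gives
\begin{equation}\label{eq:emptail}
\sum_{x:\ s_x>s}\hat p_xs_x^2\lesssim\lambda s^{-D}\qquad\text{for all }s>0 .
\end{equation}
Together with Lemma~\ref{lem:transfer}(a), this yields
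\begin{equation}\label{eq:massB}
G^2\sum_{x\in B}(\hat p_x+p_x)\lesssim T+\lambda G^{-D}.
\end{equation}
Now sum Lemma~\ref{lem:transfer}(c) over $B$, with $c=\hat g_x$. Use \eqref{eq:massB} for the rows with $s_x\le G$, and \eqref{eq:emptail} for those with $2^iG<s_x\le2^{i+1}G$. By \eqref{eq:reserve},
\begin{equation}\label{eq:lossB}
\sum_{x\in B}p_x\Phi(\theta_x,g_x)\lesssim\Lambda^2(T+\lambda G^{-D})+\sum_{i\ge0}(\Lambda+i)^2\lambda(2^iG)^{-D}\lesssim\Lambda^2T+u^2 .
\end{equation}
For $k=0$ we can take the same sum over all rows, since those with $s_x\le r$ contribute $O(T+r^2)$. This gives the coarse bound
\begin{equation}\label{eq:coarse}
\Reg(\hat q)\le L(\pi_r\hat g)\lesssim T+r^2 .
\end{equation}

\emph{Step 2: empirical optimality.}
Let $a^*$ equal $h^*$ outside $B$ and $\pi_G\hat\theta_x$ on $B$. It has at most $m+|\Net_k|$ values. Lemmas~\ref{lem:round} and~\ref{lem:tail}(a), applied to $\hP$, give
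\[
\hat L(g)\le\hat L_m^*+O(u^2)\le\hat L(a^*)+O(u^2).
\]
By \eqref{eq:massB}, the rows in $B$ contribute $O(T+u^2)$ to $\hat L(a^*)$. So the function $f=\mathbf 1_{B^c}(\ell_g-\ell_{h^*})$ satisfies $\hP f\le O(T+u^2)$. By \eqref{eq:lossB}, $L(g)-L(h^*)\le Pf+O(\Lambda^2T+u^2)$. Therefore
\begin{equation}\label{eq:basic}
\Delta\lesssim u^2+\Lambda^2T+|(P-\hP)f| .
\end{equation}

\emph{Step 3: the deviation.}
Write $f=f_1+f_2-f_3$, where
\[
f_1=\mathbf 1_{B^c}(\ell_g-\ell_h),\qquad f_2=\ell_h-\ell_{h^*},\qquad f_3=\mathbf 1_Bf_2 .
\]
We have $f_1=\ell_a-\ell_h$ for the predictor $a$ that equals $g$ outside $B$ and $h$ on $B$. Both $a$ and $h$ have loss at most $L(g)$, and together they take at most $m+|\Net_k|$ values. Outside $B$ we have $\rho(g_x,\theta_x)\le u+2G$, so $\rho(a_x,h_x)\lesssim G$ everywhere by \eqref{eq:near}. Corollary~\ref{cor:var} and Lemma~\ref{lem:transfer}(b) give
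\begin{equation}\label{eq:f1}
|(P-\hP)f_1|\lesssim\sqrt{\beta\Delta T}+\Lambda T .
\end{equation}
By \eqref{eq:near}, $\|f_2\|_\infty\lesssim\Lambda$. Proposition~\ref{prop:chain} and the bound on the mass of $\hP-P_N$ give
\[
|(P-\hP)f_2|\lesssim\sqrt{\Delta V}+V+\Lambda U/N .
\]
Finally, Lemma~\ref{lem:elem}(c), \eqref{eq:near} and \eqref{eq:massB} give $Pf_3^2\lesssim\Lambda^2(T+u^2)$. Hence $|(P-\hP)f_3|\lesssim u^2+\Lambda^2T$ by Lemma~\ref{lem:transfer}(b).

We insert these three bounds into \eqref{eq:basic} and solve for $\Delta$, obtaining $\Delta\lesssim u^2+\beta(T+U/N)+V$. With $t=\nu/N$, Lemma~\ref{lem:T} gives
\begin{equation}\label{eq:final}
\E\Reg(\hat q)\lesssim u^2+\beta(u)\,t+\frac{r^2m}{u^2N} .
\end{equation}

\emph{Step 4: the scale.}
If $\Psi(t)\ge r^2$, the theorem follows from \eqref{eq:coarse}. Otherwise choose $k$ with $\Psi(t)\le u^2<4\Psi(t)$. The last term of \eqref{eq:final} is then at most $\Psi(t)$. By \eqref{eq:rate}, either $u^3\ge t$ or $u^{3d+1}\ge\lambda t^d$. In the first case $\beta t\le t/u\le u^2$. In the second, $\beta t\le\lambda^{1/d}u^{-(d+1)/d}t\le u^2$.
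\end{proof}

The table need not be optimized exactly. If $\hat L(\hat g)\le\hat L_m^*+\eta$, then \eqref{eq:emptail} and Step 2 acquire an additive $O(\eta)$. The sums in Step 1 have $O(\log(mN))$ nonempty groups, so the regret grows by $O(\eta\log^3(mN))$.

\subsection{The Role of Rare Values}

The middle term of \eqref{eq:rate} is due to values that are much rarer than average. Without such values it is replaced by a logarithmic factor on the first term.

\begin{proposition}
Suppose that $p_x\ge1/(2n)$ for all $x$ and that $t=n/N\le1/2$. Then Algorithm~\ref{alg:main} has $\E\Reg(\hat q)\lesssim t\log^2(1/t)+r\sqrt{m/N}$.
\end{proposition}

\begin{proof}
We improve \eqref{eq:f1}. Let $M$ be the total probability of the unseen values, so that $\E M\le t$. The unseen rows and $\bot$ contribute $O(\Lambda(M+U/N))$ to $|(P-\hP)f_1|$.

On a seen row let $\xi_{xy}=|P(x,y)^{1/2}-\hP(x,y)^{1/2}|$, so that $|P-\hP|\le2\xi\sqrt P+\xi^2$ entrywise. For a small constant $c$, let $T'=\sum(\xi_{xy}-cu\sqrt{p_x})_+^2$, summed over the seen rows. By \eqref{eq:sinh}, the pair $a,h$ satisfies $\sqrt{\theta_{xy}}\,z_{xy}\le\omega_{xy}$. Theorem~\ref{thm:rigid} therefore gives $\sum p_x\sqrt{\theta_{xy}}\,|f_1(x,y)|\lesssim\Delta/u$. By the Cauchy--Schwarz inequality, the seen rows contribute
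\[
O\big(c\Delta+\sqrt{\beta\Delta T'}+\Lambda T\big).
\]
For small $c$ the first term is absorbed in \eqref{eq:basic}, and $\Delta\lesssim u^2+\Lambda^2(T+M+U/N)+\beta T'+V$.

For a binomial variable $Y$ with mean $b$, the event $|\sqrt Y-\sqrt b|>s$ implies $|Y-b|>s\max\{s,\sqrt b\}$. By Bernstein's inequality it has probability at most $2e^{-3s^2/8}$. Adding one to $Y$ changes $\sqrt Y$ by at most one, so $\E T'\lesssim t\,e^{-c'u^2/t}$ for a constant $c'>0$. Choose $u^2$ to be a large constant multiple of the claimed bound, or use \eqref{eq:coarse} if this exceeds $r^2$. Then $\beta\,\E T'\lesssim t$ and $\Lambda\lesssim\log(1/t)$, which proves the claim.
\end{proof}

Rare values are also the reason to smooth. The next example applies to any method that groups values by their maximum likelihood estimates.

\begin{proposition}
Let $d=2$, $m\ge3$, $n\ge4$ and $t=n/N\le1/256$. Consider a learner that puts seen values with equal empirical label distributions in the same cell. On some distribution its expected regret is $\Omega(t\log(1/t))$. If $t^{-1/2}\le m\le n$, Algorithm~\ref{alg:main} has expected regret $O(t)$ on every distribution.
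\end{proposition}

\begin{proof}
Give $n-2$ values probability $1/N$ and a fair label. The other two values share the remaining probability equally; the first always has label $1$ and the second always has label $2$. Then $L_m^*=0$.

Let $\mu\le t$ be the probability of the rare values that share a cell with the first frequent value. If that value is seen, they include every rare value seen exactly once, with label $1$. So $\E\mu\gtrsim t$. Let $c$ be the probability of label $2$ in this cell. If $c\ge\sqrt t$, the frequent value has loss at least $\sqrt t/4$. Otherwise the rare values have loss at least $\mu(\frac14\log\frac1t-\log2)$. In both cases the regret is $\Omega(\mu\log(1/t))$. The last claim holds because $\Psi(t)\le3t$ when $r^2\le t$ and $m\le n$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\ge2m$ and $N\ge1$. For every learner, possibly randomized, there is a distribution on $[n]\times[d]$ on which its expected regret is at least a constant times $\min\{1,\Psi(n/N)\}$.
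\end{theorem}

All conditional distributions in this section lie in the convex set $\Theta=\{\theta\in\Sigma:\min_y\theta_y\ge1/(2d)\}$. There, Taylor's theorem gives
\begin{equation}\label{eq:quad}
\tfrac12\|\theta-\theta'\|^2\le\Phi(\theta,\theta')\le d\|\theta-\theta'\|^2
\end{equation}
in the Euclidean norm. Fix a unit vector $e$ whose coordinates sum to zero. We use the following form of Assouad's method.

\begin{lemma}\label{lem:test}
Fix the distribution of $X$. For $x$ in some set, let $\theta_x=\zeta_x+\sigma_x\delta e\in\Theta$, where the $\zeta_x$ are fixed and the $\sigma_x$ are independent uniform signs. Let the other $\theta_x$ be fixed. Suppose that $Np_x\delta^2\le1/(32d)$ on this set. Then the signs are independent given the sample, $\E\Var(\sigma_x\mid\text{sample})\ge3/4$, and every guess of $\sigma_x$ errs with probability at least $3/8$.
\end{lemma}

The harder instances consist of $J\le m/2$ separate two-cell problems, together with filler values that use up the remaining cells. Let $\gamma=c_1J^{-1/D}$. For a small enough constant $c_1$, the set $\Theta$ contains $J$ balls of radius $(1+3\sqrt d)\gamma$ and $m-2J$ balls of radius $c_1r$, all $D$-dimensional and pairwise disjoint. We place feature values in them as follows.
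\begin{itemize}
\item Each ball of the second kind has a \emph{filler} of weight $1/m$ at its center.
\item The $i$-th ball of the first kind has two \emph{anchors} of weight $1/J$, at its center $\alpha_i$ and at $\alpha_i'=\alpha_i+\gamma e$.
\item On the segment between these anchors lie $k$ \emph{light values} of weight $\mu/k$ each, where $\mu\le1/J$.
\end{itemize}
The total weight is between $2$ and $4$, and we divide by it to obtain $P$. Unused values have probability zero.

A \emph{split} of the $i$-th ball attaches each of its light values to one of its two anchors. Let $L_i$ denote the loss of a split, computed with the unnormalized weights and the two centroids. A compression $q$ induces a split $q_i$: a light value goes with $\alpha_i$ if they share a cell, and with $\alpha'_i$ otherwise.

\begin{lemma}\label{lem:sum}
If $24d\mu\gamma^2\le c_1^2\lambda$, then every compression $q$ satisfies
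\[
\Reg(q)\ge\frac14\sum_{i=1}^J\big(L_i(q_i)-\min L_i\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t=n/N$. We obtain the three terms of $\Psi(t)$ from three random instances. It suffices to consider deterministic learners. Below, $c$ and $c_2$ are sufficiently small constants.

\emph{The first term.}
Let $X$ be uniform, let every $\zeta_x$ be the center of $\Sigma$, and let $\delta=c\min\{1,\sqrt t\}$. Only two conditional distributions occur, so $L_m^*=0$. By \eqref{eq:quad}, the regret is at least $\frac{\delta^2}{2n}\sum_x(\sigma_x-\bar\sigma_x)^2$, where $\bar\sigma_x$ is the mean sign in the cell of $x$. Given the sample, a cell $A$ contributes to this sum an expectation of at least
\[
\Big(1-\frac1{|A|}\Big)\sum_{x\in A}\Var(\sigma_x\mid\text{sample})\ge\sum_{x\in A}\Var(\sigma_x\mid\text{sample})-1 .
\]
By Lemma~\ref{lem:test}, the expected regret is at least $\frac{\delta^2}{2n}(\frac34n-m)\ge\delta^2/8$. This settles the case $t\ge1$, and gives the first term otherwise.

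\emph{The second term.}
This term is at most $t$ when $t\ge r^2$, so assume $t<r^2$. Let
\[
G=\min\big\{1,(\lambda^3/t)^{1/(3d+1)}\big\}.
\]
The second term equals $(tG)^{2/3}$, and
\[
G\ge r,\qquad (tG)^{1/3}\le G,\qquad (tG)^{1/3}G^d\le\lambda .
\]
Choose $J=\max\{1,\lfloor G^{-D}/2\rfloor\}\le m/2$, so that $J\asymp G^{-D}$ and $\gamma\asymp G$. Choose further
\[
k=\Big\lfloor\frac{n-m}J\Big\rfloor\ge\frac n{4J},\qquad
\delta=c\,(tG)^{1/3}\le\frac\gamma{4d},\qquad
\mu=\frac{c_2\delta}{J\gamma}.
\]
Then $\mu\gamma^2\lesssim c_2\delta G^d\le c_2\lambda$ and $N(\mu/k)\delta^2\lesssim c_2\delta^3/(tG)\le c_2$. So Lemmas~\ref{lem:test} and~\ref{lem:sum} apply.

The function $\theta\mapsto\Phi(\theta,\alpha_i)-\Phi(\theta,\alpha'_i)$ is affine. By \eqref{eq:quad}, its slope in the direction $e$ lies in $[\gamma,2d\gamma]$, and it vanishes at a point $\zeta_i$ of the segment at distance at least $\gamma/(4d)$ from both anchors. Place each light value $x$ of the $i$-th ball at $\zeta_i+\sigma_x\delta e$. It prefers the anchor indicated by $\sigma_x$ by at least $\delta\gamma$.

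In any split, the two centroids lie on the segment, within $J\mu\gamma$ of their anchors. On the segment, $\Phi$ is $2d\gamma$-Lipschitz in its second argument. Replacing the anchors by the centroids thus changes each preference by at most $4dJ\mu\gamma^2\le\delta\gamma/2$. If we keep the centroids fixed and move all misplaced values, we gain at least $\mu\delta\gamma/(2k)$ for each of them. By Lemma~\ref{lem:test}, each light value is misplaced with probability at least $3/8$. Lemma~\ref{lem:sum} now gives
\[
\E\Reg\gtrsim J\mu\delta\gamma\asymp\delta^2\asymp(tG)^{2/3}.
\]

\emph{The third term.}
This term is at most $t$ when $m/N\ge r^2$, so assume $m/N<r^2$. As in \citet{bartlett}, we create many independent near-ties. Take $J=\lfloor m/2\rfloor$, $k=1$, $\mu=c_2/J$ and $\delta=c\sqrt{m/N}$. Then $\gamma\asymp r$, and both lemmas apply again.

Let $F(\theta)$ and $F'(\theta)$ be the losses of attaching a light value at $\theta$ to $\alpha_i$ and to $\alpha'_i$, respectively. Both functions are convex, being partial minima of jointly convex functions. By \eqref{eq:quad},
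\[
F(\theta)\asymp\mu\|\theta-\alpha_i\|^2,\qquad F'(\theta)\asymp\mu\|\theta-\alpha'_i\|^2 .
\]
So $F$ increases along the segment, $F'$ decreases, and they are equal at a point $\zeta_i$ whose distance from each anchor is of order $\gamma$. Place the light value at $\zeta_i+\sigma_i\delta e$. By convexity,
\[
F(\zeta_i+\delta e)-F'(\zeta_i+\delta e)\ge F(\zeta_i+\delta e)-F(\zeta_i)\ge\frac{\delta F(\zeta_i)}{\|\zeta_i-\alpha_i\|}\gtrsim\mu\gamma\delta ,
\]
and symmetrically at $\zeta_i-\delta e$. Each split is wrong with probability at least $3/8$, so $\E\Reg\gtrsim J\mu\gamma\delta\asymp r\sqrt{m/N}$.
\end{proof}

\section{Conclusion}

We have determined the sample complexity of information-maximizing vocabulary compression for every fixed number of labels, and shown that a smoothed table of counts attains it. The fast rates come from the freedom to re-optimize the outputs of a predictor, which forces a margin on every distribution. Two questions remain. Our constants depend on $d$, and the right dependence on a growing number of labels is open. Also, for $d\ge3$ our result is purely statistical, as we give no efficient method for optimizing the smoothed table.

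\appendix
\section{Supplement}

\subsection{Proofs of the lemmas for the upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:elem}]
(a) The case $s=0$ is immediate. For $s>0$ we have $\phi(s,a)-(\sqrt s-\sqrt a)^2=2s(\tau-1-\log\tau)\ge0$, where $\tau=\sqrt{a/s}$. The upper bound follows from $\log(s/a)\le s/a-1$.

(b) If $s\le4a$, then (a) gives $\phi(s,a)\le9(\sqrt s-\sqrt a)^2$. Also, the identity \eqref{eq:sinh} gives
\[
s\log^2(s/a)\le4\sqrt{s/a}\,(\sqrt s-\sqrt a)^2\le8(\sqrt s-\sqrt a)^2 .
\]
If $s>4a$, use $s\le4(\sqrt s-\sqrt a)^2$ and $\phi(s,a)\le s\log(s/a)$.

(c) The first claim follows from $|\ell_g-\ell_{g'}|(x,y)\le z_{xy}+4\sum_{y'}\gamma_{xy'}$. For the second, drop the indices and suppose that $g\le g'$. Then $\theta\le2g'+2\bar\rho^2$, and (b) gives $g'z^2\lesssim\gamma^2(1+z)^2$. It remains to use $\gamma\le2\bar\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
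Let $s=\theta_y$ and $a=(\pi_uc)_y$, so that $0\le\sqrt a-\sqrt{c_y}\le u$. If $s\ge a$, then $\phi(s,a)\le\phi(s,c_y)$, because $\phi(s,\cdot)$ decreases on $[0,s]$. If $s<a$, then Lemma~\ref{lem:elem}(a) gives
\[
\phi(s,a)\le4(\sqrt a-\sqrt s)^2\le8u^2+8\phi(s,c_y).
\]
For the second claim, apply \eqref{eq:centroid} to $g$ and to $\pi_ug$, both times with the level sets of $g$. The first term is the same in both cases, and is at least $L_k^*$. The second term grows by at most a factor $8$ and an additive $O(u^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
(a) It suffices to show $L_k^*-L^*_{k+1}\lesssim\lambda$ for $k\ge m$. Take an optimal centroid predictor with $k+1$ cells; if it has fewer, there is nothing to prove. Its $\lceil(k+1)/2\rceil\ge2$ lightest cells have mass $O(1/k)$ each. Choose $u\le1$ with $u\lesssim k^{-1/D}$ such that $\pi_u\Sigma$ has fewer points than there are such cells. This is possible for small $k$ too, since $|\pi_1\Sigma|=1$. Two of these centroids have the same rounding. Predicting this rounding on both cells saves one value. By \eqref{eq:centroid} and Lemma~\ref{lem:round}, it costs $O(u^2/k)=O(\lambda)$.

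(b) The sum is empty unless $s<2$. By Lemma~\ref{lem:round}, there is a constant $c\le1/2$ with $\Phi(\theta,\pi_{cs}\theta)\le s^2/2$ for all $\theta\in\Sigma$. On each row with $\rho(\theta_x,g_x)>s$, replace $g_x$ by $\pi_{cs}\theta_x$. Since $\Phi\ge\rho^2$, the loss drops by at least half of the sum in question. The new predictor has at most $m+\Delta/\lambda+O(s^{-D})$ values. By (a), its loss is at least $L_m^*-O(\Delta+\lambda s^{-D})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:T}]
Note that $\nu=\sum_x(1-(1-p_x)^N)\asymp\sum_x\min\{1,Np_x\}$ and that $\nu\ge1$.

Consider the seen rows first. If $Y$ is binomial with parameters $N$ and $p>0$, then $\E[1/(Y+1)]\le1/(Np)$. Hence
\[
\E\,\frac{(p-(Y+1)/N)^2}{(Y+1)/N}\le p-2p+p+\frac1N=\frac1N,
\]
which also holds for $p=0$. So $\E[T_x\mathbf 1\{x\text{ seen}\}]\le d/N$. If $Np_x<1$ and $x$ is seen, then $P(x,y)\le\hP(x,y)$ for all $y$, and so $T_x\le\hat p_x\le(1+d)\sum_yN_{xy}/N$. In this case the expectation is also at most $(1+d)p_x$. Thus the seen rows contribute $O(\nu/N)$ in expectation.

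Let $M$ be the total probability of the unseen values. On an unseen row, $\hP(x,y)=Up_x/(NM)$. Since $(P-\hP)^2/\hP\le P^2/\hP+\hP$, the remaining rows contribute at most $NM^2/U+dU/N$. This covers the case $M=0$ as well.

A given set $A$ of values is unseen with probability at most $\prod_{x\in A}e^{-Np_x}$, and $\sum_xp_x^ie^{-Np_x}\lesssim\nu/N^i$ for $1\le i\le4$. Expanding $M^4$ and grouping equal indices gives $\E M^4\lesssim(\nu/N)^4$. The indicators that the values are seen are negatively associated, so the Chernoff bound $\Pr[U\le\nu/2]\le e^{-\nu/8}$ holds \citep{dubhashi}. As $U\ge1$, this gives $\E U^{-2}\lesssim\nu^{-2}$. By the Cauchy--Schwarz inequality, $\E[NM^2/U]\lesssim\nu/N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $\xi_{xy}=|P(x,y)^{1/2}-\hP(x,y)^{1/2}|$. By Lemma~\ref{lem:elem}(a),
\begin{equation}\label{eq:chain}
\sum_y\xi_{xy}^2\le\sum_y\phi\big(P(x,y),\hP(x,y)\big)\le T_x .
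\end{equation}

(a) Apply the inequality $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$ to the entrywise square roots of the two rows. If $p_x=0$, use $T_x=\hat p_x$ instead. The second claim follows from $P\le2\hP+2\xi^2$.

(b) Use $|P-\hP|\le2\xi\sqrt P+\xi^2$ and the Cauchy--Schwarz inequality.

(c) Let $a=\pi_uc$ and $f_y=\log(\hat\theta_{xy}/a_y)+\|a\|_1-1$. Then
\begin{align*}
p_x\Phi(\theta_x,a)
&=p_x\Phi(\theta_x,\hat\theta_x)+\hat p_x\Phi(\hat\theta_x,a)+\sum_y(P-\hP)(x,y)f_y\\
&\le2T_x+\hat p_x\Big(\Phi(\hat\theta_x,a)+\sum_y\hat\theta_{xy}f_y^2\Big).
\end{align*}
Here we used that the middle expression in \eqref{eq:chain} equals $p_x\Phi(\theta_x,\hat\theta_x)+\phi(p_x,\hat p_x)$, and that $(P-\hP)f\le(P-\hP)^2/\hP+\hP f^2$ entrywise. Now $\rho(\hat\theta_x,a)\le s+u$, which implies $|\|a\|_1-1|\lesssim s+u$. Also $(\hat\theta_{xy}/a_y)^{1/2}\le1+s/u$. The claim follows from Lemma~\ref{lem:elem}(b).
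\end{proof}

\subsection{Proofs of the lemmas for the lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
The likelihood of the sample is a product of one factor for each sign, which gives independence. By \eqref{eq:quad}, flipping $\sigma_x$ changes the law of the sample by at most $4dNp_x\delta^2\le1/8$ in Kullback--Leibler divergence. By Pinsker's inequality and averaging over the other signs, the laws given $\sigma_x=1$ and $\sigma_x=-1$ are at total variation distance at most $1/4$. This distance equals $\E\,|\E[\sigma_x\mid\text{sample}]|$, and both remaining claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
We compute all losses with the unnormalized weights. Giving each filler its own cell shows that $L_m^*\le\sum_i\min L_i$. It therefore suffices to show that the loss of $q$ is at least $\sum_iL_i(q_i)$. Predicting the anchors themselves shows that every split has loss at most $d\mu\gamma^2$.

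Call a ball \emph{bad} if it contains an anchor at distance at least $\gamma/2$ from the centroid of its cell, or a filler at distance at least $c_1r$ from the centroid of its cell. By \eqref{eq:quad}, this anchor or filler has loss at least $c_1^2\lambda/8\ge3d\mu\gamma^2$. Let $b$ be the number of bad balls.

A ball that is not bad contains the centroids of at least two cells if it has anchors, and of at least one cell if it has a filler. These requirements add up to $m$ over all balls, and there are at most $m$ cells. So at most $2b$ balls that are not bad contain more centroids than required. Hence at most $3b$ balls of the first kind are bad or contain more than two centroids. The losses of the anchors and fillers in bad balls pay for the terms $L_i(q_i)$ of all these balls.

In each remaining ball of the first kind, the only centroids are those of the two cells that contain its anchors, and they lie within $\gamma/2$ of the anchors. A light value in any other cell is at distance at least $3\sqrt d\,\gamma$ from its centroid, and so has loss at least $9d\gamma^2/2$ per unit weight. With the centroid of the cell of $\alpha'_i$ it would have loss at most $9d\gamma^2/4$. The values in this ball thus have total loss at least that of the split $q_i$ with these two predictions. By \eqref{eq:centroid}, that is at least $L_i(q_i)$.
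\end{proof}

\end{document}
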